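\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\restr}{\upharpoonright}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KL}{\mathrm{KL}}

\title{Oracle use, symmetry of information\\ and statistically hiding commitments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doty's form of the Ku\v{c}era--G\'acs theorem recovers a sequence from a random oracle, reading for each prefix about as many bits as the prefix has information. We determine when this can be done in polynomial time for finite strings drawn from efficient sources. A source may depend on a samplable public parameter, and the decoder sees this parameter and a shared random string. We allow $O(\log n)$ extra oracle bits and an inverse-polynomial probability of failure. Adversaries are uniform.

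One prefix can always be decoded with optimal use. We prove that a single oracle can serve \emph{two} prefixes, or any constant number, for every source if and only if no constant-round statistically hiding commitment is binding infinitely often. It can serve \emph{all} prefixes if and only if there are no infinitely-often one-way functions.

The case of two prefixes is equivalent to a polynomial-time, average-case form of the identity $K(x,y)=K(x)+K(y\mid x^*)+O(1)$, in which $x^*$ is a suitable near-shortest program for $x$. This characterizes constant-round statistically hiding commitments, with infinitely-often security, by Kolmogorov complexity.

We also obtain a collapse of rounds. If a statistically hiding commitment with any constant number of rounds exists, then there is one with five rounds that is binding infinitely often.
\end{abstract}

\section{Introduction}

Every infinite sequence is computable from a Martin-L\"of random sequence \cite{Kucera,Gacs86}. Doty \cite{Doty} showed that the oracle use can be made to match the information rate of the sequence. The oracle is then a family of \emph{nested} descriptions: a short description of one prefix extends to a short description of a longer prefix. That such extensions exist is the content of symmetry of information, in the form due to Levin, G\'acs and Chaitin \cite{Gacs74,Chaitin}:
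\begin{equation}\label{eq:classical}
K(x,y)=K(x)+K(y\mid x^*)+O(1),
\end{equation}
where $x^*$ is a shortest program for $x$.

Nandakumar, Akhil and Tiwari \cite{NAT} proved that the lower rate of oracle use of polynomial-time reductions equals the lower polynomial-time Kolmogorov complexity rate. Their oracle describes a sparse set of prefixes, each from scratch, so it needs no nesting. They ask about the upper rate, where one oracle has to be economical at all prefixes. This leads to a more basic question: \emph{what prevents polynomial-time descriptions from being nested?} We answer it for samplable finite strings, to logarithmic precision. We make no claim about the limiting rates of infinite sequences.

The expected answer is one-way functions. Longpr\'e and Watanabe \cite{LW} showed that they refute time-bounded symmetry of information. Hirahara, Ilango, Lu, Nanashima and Oliveira \cite{HILNO} showed that they exist exactly when its probabilistic version fails on average. These results, however, condition on the \emph{string} $x$, whereas a decoder holds a \emph{program} for $x$. If $x=f(y)$ for a one-way permutation $f$ and a random $y$, then $y$ is hard to find from $x$. But $y$ is itself a near-shortest program for $x$, so the two descriptions nest perfectly.

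Collision resistance gives a real obstruction. Suppose that $x$ is an $n$-bit hash of a random $2n$-bit string $y$. If descriptions nest, then a typical short program for $x$ has about $2^n$ short continuations that describe different preimages of $x$. Guessing a program and two continuations finds a collision. We show that the exact obstruction is a relative of collision resistance, the \emph{constant-round statistically hiding commitment}.

Such commitments underlie constant-round zero-knowledge proofs for NP \cite{GK}. One-way functions give statistically hiding commitments with polynomially many rounds \cite{HNORV}, but no fully black-box construction from one-way permutations has constantly many \cite{HHRS}. Haitner, Reingold, Vadhan and Wee \cite{HRVW} build statistically hiding commitments from inaccessible entropy. Using this, Bitansky, Haitner, Komargodski and Yogev \cite{BHKY} obtain constant-round commitments from distributional collision resistance, and they prove a converse for two-message commitments. Characterizations by Kolmogorov complexity are known for one-way functions \cite{LP,HILNO} and key agreement \cite{BLMP}. We know of no earlier one for constant-round statistically hiding commitments, and of no earlier collapse theorem for their rounds.

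\subsection{Our contributions}

The statements below concern efficient sources with a samplable public parameter. They hold on average, relative to a shared random string, and up to an additive $O(\log n)$. Section~\ref{sec:use} gives the definitions.

\begin{itemize}
\item \textbf{Oracle use at constantly many prefixes.}
Optimal oracle use at two prefixes, for all sources, implies the same at any constant number of prefixes. It fails if and only if there is a constant-round statistically hiding commitment that is binding infinitely often (Theorem~\ref{thm:main}).

\item \textbf{Symmetry of information for programs.}
The same commitments exist if and only if the polynomial-time version of \eqref{eq:classical} fails, where we are free to choose $x^*$ among the near-shortest programs (Theorem~\ref{thm:main}).

\item \textbf{A collapse to five rounds.}
Any constant-round statistically hiding commitment, even one that hides only from the honest receiver, implies a five-round one that hides from every receiver and is binding infinitely often. So does any length-preserving one-way function with hardness $2^{\delta n}$, however small $\delta>0$ is (Corollary~\ref{cor:exp}). These implications are non-black-box and non-constructive.

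\item \textbf{Oracle use at every prefix.}
Optimal use at all prefixes holds for all sources if and only if there are no infinitely-often one-way functions (Theorem~\ref{thm:all}).
\end{itemize}

The proof of Theorem~\ref{thm:main} has two parts. In Section~\ref{sec:iterate} we regard a decoder with a random oracle as a new source and decode it in turn, once for each round of a protocol. This is related to the way Komargodski and Yogev \cite{KY} and Rothblum and Vasudevan \cite{RV} build new hash functions from collision finders. In Section~\ref{sec:commit} we build a commitment from a source without nested descriptions. Its design follows \cite{HRVW}. We give a complete analysis, since we need a fixed number of rounds, a parameter sampled with private coins, and security on a given set of lengths.

\section{Preliminaries}

\subsection{Notation}

Let $\Sigma=\{0,1\}$. Logarithms are binary, and $Y\restr u$ is the prefix of $Y$ of length $u$. Every machine receives the parameter $1^n$, and ``polynomial'' means polynomial in $n$. PPT stands for uniform probabilistic polynomial time. We write $\omega$ for a uniformly random sequence, independent of everything else, which a machine reads from a separate tape.

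Fix a universal prefix machine $U$ that reads its program from left to right and simulates other such machines with polynomial slowdown. Then $K(x\mid v)$ is the length of a shortest program that prints $x$ given $v$, and $K^t(x\mid v)$ is the same with a limit of $t(n)$ steps.

Distance between distributions is total variation distance. We write $H$ for Shannon entropy and $\KL$ for relative entropy. If $\mu$ is a distribution and $\nu\ge0$ has total mass at most $1$, then
\begin{equation}\label{eq:compare}
\Pr_{x\sim\mu}\,[\mu(x)<\gamma\,\nu(x)]\le\gamma .
\end{equation}
We use the leftover hash lemma in the following form. Let $u\in\Sigma^m$ and $V$ be jointly distributed, with $\Pr[u\mid V]\le2^{-n}$ except with probability $\varepsilon$. For uniform $w\in\Sigma^m$, the triple $(V,w,\langle w,u\rangle)$ is within $\varepsilon+2^{-n/2}$ of $(V,w)$ followed by a uniform bit. The inner product is taken modulo $2$.

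\subsection{One-way functions and commitments}

Let $N\subseteq\N$ be infinite. A function is \emph{negligible on $N$} if, for each $c$, it is below $n^{-c}$ for all large $n\in N$. A polynomial-time family $F_n:\Sigma^{\ell(n)}\to\Sigma^{m(n)}$ is \emph{one-way on $N$} if every PPT algorithm inverts it on a uniform input with probability negligible on $N$. A security property holds \emph{infinitely often} if it holds on some infinite $N$.

\begin{definition}
A \emph{$d$-round commitment} is a protocol between a PPT sender $S$, who holds a bit $b$, and a PPT receiver $R$. A round is a message of $R$ followed by a message of $S$. An \emph{opening} of a transcript to $b$ is a string of coins with which $S$, holding $b$, gives the answers in the transcript.

The commitment is \emph{statistically hiding} if, for every receiver, even an unbounded one, the views for $b=0$ and $b=1$ are at negligible distance. It is \emph{honest-receiver hiding} if this holds for $R$. It is \emph{binding on $N$} if every PPT sender that interacts with $R$ outputs openings to both bits with probability negligible on $N$.
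\end{definition}

A keyed family of polynomial-time hash functions is \emph{target collision resistant on $N$} if every PPT adversary wins the following game with probability negligible on $N$. It announces $u$, receives a random function $e$ from the family, and must output $u'\ne u$ with $e(u')=e(u)$.

We use two classical results. They are usually stated for security at all large lengths. Their reductions turn an attack at parameter $n$ into an attack at the same parameter, which gives the following forms.

\begin{theorem}[Impagliazzo and Luby \cite{ILuby}]\label{thm:IL}
For every polynomial-time family $F$ and polynomial $q$ there is a polynomial-time family $F'$ with the following property. For every PPT algorithm $A$ and polynomial $p$ there is a PPT algorithm $\mathrm{Inv}$ such that, at every large $n$ at which $A$ inverts $F'_n$ with probability at least $1/p(n)$, the pairs $(\mathrm{Inv}(F_n(u)),F_n(u))$ and $(u,F_n(u))$ are within $1/q(n)$ for uniform $u$.
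\end{theorem}

\begin{theorem}[Naor and Yung \cite{NY}, Rompel \cite{Rompel}]\label{thm:TCR}
Suppose that some function is one-way on $N$. Then there is a polynomial $\lambda$ such that, for every polynomial $m$, some family of hash functions $\Sigma^{m(n)}\to\Sigma^{\lambda(n)}$ is target collision resistant on $N$.
\end{theorem}

\section{Oracle use and symmetry of information}\label{sec:use}

\subsection{Sources and coding}

\begin{definition}
A \emph{source with $d$ blocks} consists of a PPT algorithm $Z$, a polynomial $\ell$ and a total polynomial-time function $G$. To sample it, draw a \emph{public parameter} $z\leftarrow Z(1^n)$ and a uniform \emph{seed} $r\in\Sigma^{\ell}$, and output the strings $(x_1,\dots,x_d)=G(z,r)$. The number $d$ is a constant or a polynomial. We write $x_{\le i}=(x_1,\dots,x_i)$ and
\[
\iota_i=-\log\Pr[x_{\le i}\mid z].
\]
\end{definition}

We pad $z$ to a fixed polynomial length, and write $Z(z)$ for its probability. The next lemma is the hashing argument behind the coding theorem of Lu, Oliveira and Zimand \cite{LOZ}.

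\begin{lemma}\label{lem:hit}
Let $a$ and $1/\gamma$ be polynomials. There is a polynomial-time prefix machine, with access to $\omega$, such that the following holds for every $\Gamma\subseteq\Sigma^a$ of density $\delta>0$. With probability at least $1-\gamma$ over $\omega$, some program of length at most $\log(1/\delta)+O(\log n)$ prints an element of $\Gamma$.
\end{lemma}

\begin{proof}
A program consists of a number $k$, written in $O(\log n)$ bits, and a string $v\in\Sigma^k$. The machine reads a random affine map $h:\Sigma^k\to\Sigma^a$ from $\omega$ and prints $h(v)$. Take $k=\lceil\log(1/(\gamma\delta))\rceil$. The values of $h$ are uniform and pairwise independent. By Chebyshev's inequality, they all miss $\Gamma$ with probability at most $1/(2^k\delta)\le\gamma$.
\end{proof}

\begin{lemma}\label{lem:three}
Fix a source and a polynomial $q$. For every sufficiently large polynomial $t$, with probability at least $1-1/q$, the quantities $\iota_i$, $K(x_{\le i}\mid z)$ and $K^t(x_{\le i}\mid z,\omega)$ agree up to $O(\log n)$ for all $i$.
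\end{lemma}

\begin{proof}
Let $\gamma=1/(3dq)$ and fix $i$. Shannon--Fano coding gives $K(x_{\le i}\mid z)\le\iota_i+O(\log n)$. Lemma~\ref{lem:hit}, applied to the set of seeds that yield $x_{\le i}$, gives the same bound for $K^t$ except with probability $\gamma$. For the lower bounds, fix $z$ and $\omega$ and apply \eqref{eq:compare} with $\nu=2^{-K(\cdot\mid z)}$ and with $\nu=2^{-K^t(\cdot\mid z,\omega)}$.
\end{proof}

\subsection{Optimal oracle use}

A \emph{decoder} is a polynomial-time oracle machine that, given $z$ and $\omega$, reads its oracle from left to right and prints blocks one after another. Its \emph{use} $u_i$ is the number of oracle bits it has read when it prints the $i$th block.

\begin{definition}\label{def:opt}
A source has \emph{optimal oracle use} if for every polynomial $q$ there are a decoder $M$ and a constant $c$ such that the following holds for all large $n$. With probability at least $1-1/q$ over $z$, $r$ and $\omega$, there is an oracle $Y$ for which $M^Y(z,\omega)$ prints $x_1,\dots,x_d$ with
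\[
u_i\le K(x_{\le i}\mid z)+c\log n\qquad\text{for all } i\le d .
\]
\end{definition}

Finding $Y$ may take any amount of time. By Lemma~\ref{lem:three}, the definition is unchanged if we replace $K(x_{\le i}\mid z)$ by $\iota_i$, and we do so in the proofs. By Lemma~\ref{lem:hit}, every source with one block has optimal oracle use.

\begin{remark}
The oracle is automatically close to random. The string $x_{\le i}$ is computable from $Y\restr u_i$, $i$, $z$ and $\omega$. So \eqref{eq:compare} gives $K(Y\restr u_i\mid z,\omega)\ge u_i-O(\log n)$ with high probability. Definition~\ref{def:opt} is thus a finite form of the Ku\v{c}era--G\'acs theorem with Doty's bound on the use.
\end{remark}

\subsection{Symmetry of information for programs}

For a source with two blocks we write $(x,y)$ in place of $(x_1,x_2)$.

\begin{definition}\label{def:soi}
\emph{Symmetry of information for programs} is the following statement. For every two-block source, every polynomial $q$ and every sufficiently large polynomial $t$, there is a constant $c$ such that for all large $n$, with probability at least $1-1/q$, some program $p$ prints $x$ given $(z,\omega)$ within $t$ steps and satisfies
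\begin{align*}
|p|&\le K^t(x\mid z,\omega)+c\log n,\\
K^t(x\mid z,\omega)+K^t(y\mid p,z,\omega)&\le K^t(x,y\mid z,\omega)+c\log n .
\end{align*}
\end{definition}

This is the nontrivial half of \eqref{eq:classical}. The other half follows, with a larger time bound, by concatenating programs.

\begin{lemma}\label{lem:soi}
Symmetry of information for programs holds if and only if every two-block source has optimal oracle use.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:three}, we may replace $K^t(x\mid z,\omega)$ and $K^t(x,y\mid z,\omega)$ by $\iota_1$ and $\iota_2$.

Assume symmetry of information for programs. The decoder runs $U$ for at most $t$ steps, with the oracle as its program tape and $(z,\omega)$ as its condition. Let $p$ be the bits read. It then runs $U$ on the following bits with condition $(p,z,\omega)$. Take as oracle the program $p$ of Definition~\ref{def:soi}, followed by a shortest $t$-step program for $y$. The uses are at most $\iota_1+O(\log n)$ and $\iota_2+O(\log n)$.

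Conversely, given a decoder and an oracle $Y$, let $p$ be $Y\restr u_1$ preceded by a fixed instruction to simulate the decoder up to its first block. Then $K^t(x\mid z,\omega)\le|p|=u_1+O(1)$ and $K^t(y\mid p,z,\omega)\le u_2-u_1+O(1)$ for all large polynomials $t$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item Symmetry of information for programs fails.
\item Some source with two blocks does not have optimal oracle use.
\item Some source with a constant number of blocks does not have optimal oracle use.
\item Some constant-round commitment is honest-receiver hiding and infinitely often binding.
\item Some five-round commitment is statistically hiding and infinitely often binding.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:soi} gives $1\Leftrightarrow2$, and $2\Rightarrow3$ and $5\Rightarrow4$ are immediate. Section~\ref{sec:iterate} proves $3\Rightarrow2$ and $4\Rightarrow2$. Section~\ref{sec:commit} proves $2\Rightarrow5$.

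\section{From two blocks to constantly many rounds}\label{sec:iterate}

Throughout this section we assume that every two-block source has optimal oracle use.

\subsection{Decoding a decoder}

Consider any polynomial-time protocol with a constant number $d$ of rounds. The sender $S$ has uniform coins $s\in\Sigma^\ell$ and no other input, and the receiver $R$ has coins $\rho$. In round $i$ the receiver sends $c_i$ and the sender answers $a_i$. Let $C_i\subseteq\Sigma^\ell$ be the set of sender's coins consistent with the first $i$ rounds, and put $\iota_i=\log(2^\ell/|C_i|)$.

We replace the sender by a decoder that has read only about $\iota_i$ bits after $i$ rounds. Such a decoder has decided almost nothing about $s$ beyond what the transcript shows.

\begin{lemma}\label{lem:iterate}
For every $i\le d$ and polynomial $q$, there are a polynomial-time interactive oracle machine $M_i$ and a polynomial $D$ with the following property for all large $n$. With probability at least $1-1/q$ over $(\rho,s,\omega)$, there is an oracle $Y$ such that $M_i^Y(\omega)$, reading $Y$ from left to right and interacting with $R(\rho)$,
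\begin{enumerate}
\item sends $a_1,\dots,a_i$, and has read at most $\iota_j+\log D$ bits when it sends $a_j$;
\item then prints $s$, having read at most $\ell+\log D$ bits in total.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $i$. The machine $M_0$ copies $\ell$ bits of its oracle. For $i\ge1$, take $M=M_{i-1}$ and $D$ with failure probability $1/(2q)$. Call $(\rho,s,\omega)$ \emph{good} if the required oracle for $M$ exists. Using default values, we may assume that on every oracle $M$ sends $i-1$ messages and prints a string of length $\ell$.

\textbf{A new source.} The algorithm $Z$ draws $\rho$ and the polynomially many bits of $\omega$ that $M$ can read. It runs $M$ against $R(\rho)$, supplying uniformly random oracle bits, and pauses $M$ as soon as $M$ has sent $i-1$ messages. It obtains the next message $c_i$ of $R$. The parameter $z$ consists of those bits of $\omega$, the oracle bits read so far, and $c_1,\dots,c_i$.

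The function $G(z,r)$ resumes $M$ with $r$ as the rest of the oracle. Its second block $y$ is the string that $M$ prints. Its first block $x$ is the $i$th answer of $S$ to $c_1,\dots,c_i$ with coins $y$.

The parameter $z$ determines the first $i-1$ rounds, and hence the set of coins consistent with them. Let $\nu(x\mid z)$ be the fraction of this set that answers $c_i$ by $x$, or $0$ if the set is empty. Put $\gamma=1/(4qD)$. Let $M'$ be a decoder for the new source with failure probability $\gamma$, using an independent random string $\omega'$. By \eqref{eq:compare}, except with probability $2\gamma$ over $(z,x,y,\omega')$, some oracle $Y'$ makes $M'$ print $x,y$ with uses
\begin{equation}\label{eq:step}
u_1'\le-\log\nu(x\mid z)+O(\log n),\qquad u_2'\le-\log\Pr[x,y\mid z]+O(\log n).
\end{equation}
Call the other tuples \emph{exceptional}.

\textbf{The machine $M_i$.} It splits its random string into $\omega$ and $\omega'$, runs $M$ until $i-1$ messages are sent, receives $c_i$, and forms $z$. It then runs $M'(z,\omega')$ on the rest of the oracle. It sends the first block and prints the second.

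\textbf{Analysis.} For each good triple fix a suitable oracle for $M$. Let $Y_0$ be the part read before the pause and $Y_1$ the part read after it. Let $z$ be the resulting parameter. Given $\rho$ and $\omega$, the random oracle bits used by the new source begin with $Y_0Y_1$ with probability at least $2^{-\ell}/D$. The source then produces $(z,a_i,s)$. These events are disjoint for different $s$. Hence
\[
\Pr[(\rho,s,\omega)\text{ is good and }(z,a_i,s,\omega')\text{ is exceptional}]\le D\cdot2\gamma=\frac1{2q}.
\]

Suppose that the triple is good and the tuple is not exceptional. Give $M_i$ the oracle $Y_0Y'$. We have $\nu(a_i\mid z)=|C_i|/|C_{i-1}|$ and $|Y_0|\le\iota_{i-1}+\log D$. By \eqref{eq:step}, $M_i$ sends $a_i$ after at most $\iota_i+O(\log n)$ bits. We also have $\Pr[a_i,s\mid z]\ge2^{-|Y_1|}$. So $M_i$ prints $s$ after at most $|Y_0|+|Y_1|+O(\log n)\le\ell+O(\log n)$ bits.
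\end{proof}

A source with $d$ blocks is a protocol in which the receiver sends $z$ and then only empty messages, and the sender answers $x_i$ in round $i$. Lemma~\ref{lem:iterate} therefore proves $3\Rightarrow2$ in Theorem~\ref{thm:main}. Each step of the induction may raise the running time to a power, which is why $d$ must be constant.

\subsection{Opening a commitment twice}

To cheat, we run the decoder on a random oracle and then continue that oracle in two ways. The following lemma proves $4\Rightarrow2$.

\begin{lemma}\label{lem:break}
For every constant-round honest-receiver hiding commitment, some PPT sender outputs openings to both bits with probability $1/\poly(n)$ for all large $n$.
\end{lemma}

\begin{proof}
Run $n$ independent copies in parallel, on uniformly random bits. Include these bits in the sender's coins $s$, and denote them by $b(s)\in\Sigma^n$. It suffices to find, with probability $1/\poly(n)$, two strings $s,s'$ consistent with the transcript and with $b(s)\ne b(s')$. Indeed, we can then place the real receiver in a random copy and simulate the other receivers.

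Call $s$ \emph{light} for $\rho$ if at most $2^{1-n}|C_d|$ elements of $C_d$ have the value $b(s)$. Given the receiver's view, $s$ is uniform on $C_d$. By hiding, the view together with $b(s)$ is negligibly close to the view together with an independent uniform string. The probability that $s$ is not light is at most twice this distance.

Take $M=M_d$ and $D$ from Lemma~\ref{lem:iterate} with $q=8$. The cheating sender draws $\omega$ and runs $M$ on random oracle bits. After the last message it completes the run twice, with independent oracle bits, and outputs the two strings printed.

For large $n$, with probability at least $3/4$ the string $s$ is light and has an oracle as in Lemma~\ref{lem:iterate}. So for at least half of the pairs $(\rho,\omega)$, at least half of all $s$ have both properties. Fix such a pair, and fix an oracle for each such $s$. Let $p(s)$ be the part of the oracle read when $a_d$ is sent, and let $\Gamma_p=\{s:p(s)=p\}$. The strings $p$ that occur form a prefix-free set. Each determines a transcript, and for that transcript
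\begin{equation}\label{eq:size}
|\Gamma_p|\le|C_d|\le D\,2^{\ell-|p|}.
\end{equation}

Call $p$ \emph{full} if $|\Gamma_p|\ge2^{\ell-|p|}/4$. By Kraft's inequality, the other sets $\Gamma_p$ cover at most $2^\ell/4$ strings. The full ones therefore cover at least $2^\ell/4$. By \eqref{eq:size}, the cheating sender reads a full $p$ with probability $\sum_{p\text{ full}}2^{-|p|}\ge1/(4D)$.

Let $p$ be full. By lightness and \eqref{eq:size}, each value of $b$ is taken by at most $8D2^{-n}|\Gamma_p|\le|\Gamma_p|/2$ elements of $\Gamma_p$. A random completion prints each element of $\Gamma_p$ with probability at least $2^{|p|-\ell}/D$. So two completions print elements of $\Gamma_p$ with different values of $b$ with probability at least
\[
\frac{|\Gamma_p|^2}{2}\Bigl(\frac{2^{|p|-\ell}}{D}\Bigr)^2\ge\frac1{32D^2}.
\]
The total probability of success is at least $1/(256D^3)$.
\end{proof}

\section{A five-round commitment}\label{sec:commit}

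We now prove $2\Rightarrow5$. Fix a two-block source and a polynomial $q$ for which no decoder achieves $u_i\le\iota_i+O(\log n)$ with probability $1-1/q$ at all large $n$. Put $\gamma=1/(12q)$, and let $f_z(r)$ be the first block of $G(z,r)$.

\subsection{Two-stage samplers}

We first show that the source cannot be sampled in two stages, with $x$ chosen first and the seed left undecided.

Let $A(z,\sigma)$ and $B(z,\sigma,\beta)\in\Sigma^\ell$ be polynomial-time functions, where $\sigma$ and $\beta$ have fixed polynomial lengths. Let $Q$ be the distribution of $(z,\sigma,B(z,\sigma,\beta))$ for $z\leftarrow Z$ and uniform $\sigma,\beta$. Call a distribution $I$ on triples \emph{ideal} if
\[
I(z,\sigma,r)=Z(z)\,2^{-\ell}\,\kappa(\sigma\mid z,f_z(r))
\]
for some conditional distribution $\kappa$. In an ideal distribution, $\sigma$ reveals nothing about $r$ beyond $f_z(r)$.

\begin{definition}
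The pair $(A,B)$ is a \emph{$D$-sampler at $n$} if there is a distribution $P$ on triples such that $P\le D\cdot Q$ pointwise, $f_z(r)=A(z,\sigma)$ on the support of $P$, and $P$ is within $\gamma$ of an ideal distribution.
\end{definition}

\begin{lemma}\label{lem:sampler}
For no polynomial $D$ is any pair $(A,B)$ a $D$-sampler at all large $n$.
\end{lemma}

\begin{proof}
We turn such a pair into a decoder. In $P$, $Q$ and the ideal distribution $I$, replace $r$ by $w=(x,y)=G(z,r)$. This preserves domination and does not increase distances. Let $a=|\sigma|$. Write $\mu(x)$ and $\mu(w)$ for the probabilities under the source given $z$, and put $\theta=\mu(x)\,\kappa(\sigma\mid z,x)$. Call a triple $(z,\sigma,w)$ in the support of $I$ \emph{fine} if
\[
P(z,\sigma,w)\ge\tfrac12 I(z,\sigma,w)\qquad\text{and}\qquad\gamma2^{-a}\le\theta\le2D\,2^{-a}.
\]

Any set whose $P$-mass is at most half its $I$-mass has $I$-mass at most $2\gamma$. So the first condition fails with $I$-probability at most $2\gamma$. When it holds, $x=A(z,\sigma)$. For fixed $(z,\sigma)$, the triples with $x=A(z,\sigma)$ have $I$-mass $Z(z)\theta$ and $P$-mass at most $DZ(z)2^{-a}$. Among such triples, those with $\theta<\gamma2^{-a}$ thus have $I$-mass at most $\gamma$, and those with $\theta>2D2^{-a}$ have $I$-mass at most $2\gamma$. Hence a triple is fine with $I$-probability at least $1-5\gamma$.

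By Markov's inequality, except with probability $10\gamma$ over $(z,w)$, the strings $\sigma$ that make the triple fine have $\kappa$-mass at least $1/2$. Each has $\kappa$-mass at most $2D2^{-a}/\mu(x)$. So their density in $\Sigma^a$ is at least $\mu(x)/(4D)$. For each of them,
\[
\Pr_\beta[G(z,B(z,\sigma,\beta))=w]=\frac{Q(z,\sigma,w)}{Z(z)2^{-a}}\ge\frac{I(z,\sigma,w)}{2DZ(z)2^{-a}}\ge\frac{\gamma}{2D}\cdot\frac{\mu(w)}{\mu(x)} .
\]

The decoder applies Lemma~\ref{lem:hit} twice, with disjoint parts of $\omega$. It reads $\iota_1+O(\log n)$ bits to obtain such a $\sigma$, and prints $A(z,\sigma)=x$. It reads another $\iota_2-\iota_1+O(\log n)$ bits to obtain a $\beta$ that leads to $w$, and prints $y$. A suitable oracle exists except with probability $12\gamma=1/q$. This contradicts the choice of the source.
\end{proof}

\begin{lemma}\label{lem:N}
There is an infinite set $N$ such that, for every pair $(A,B)$ and polynomial $D$, the pair is a $D$-sampler at only finitely many $n\in N$. Moreover, some function is one-way on $N$.
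\end{lemma}

\begin{proof}
Enumerate the clocked polynomial-time pairs. Merge the first $j$ of them into one pair, which uses $j$ additional bits of $\sigma$ to select among them. If one of these pairs is an $n^j$-sampler at $n$, then the merged pair is a $2^jn^j$-sampler at $n$. By Lemma~\ref{lem:sampler}, we can choose $n_j>n_{j-1}$ at which none of the first $j$ pairs is an $n^j$-sampler. Let $N=\{n_1,n_2,\dots\}$.

Let $F(\zeta,r)=(z,f_z(r))$, where $z$ is the output of $Z$ with coins $\zeta$. Take $F'$ from Theorem~\ref{thm:IL} with error $\gamma$. If $F'$ is not one-way on $N$, then some $\mathrm{Inv}$ achieves this error at infinitely many $n\in N$. For $\sigma\in\Sigma^\ell$ put $A(z,\sigma)=f_z(\sigma)$. Let $B$ run $\mathrm{Inv}(z,f_z(\sigma))$ with coins $\beta$ to obtain a seed $r$. It outputs $r$ if $f_z(r)=f_z(\sigma)$, and $\sigma$ otherwise.

Let $I$ be the ideal distribution with $\kappa(\cdot\mid z,x)$ uniform on $f_z^{-1}(x)$. Without the final correction, $Q$ is within $\gamma$ of $I$. The correction leaves $I$ unchanged, so it cannot increase the distance. Thus $(A,B)$ is a $1$-sampler at infinitely many $n\in N$, which is impossible.
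\end{proof}

\subsection{Locking a string}

Fix $N$ from Lemma~\ref{lem:N} and $\lambda$ from Theorem~\ref{thm:TCR}. Choose a polynomial $T$ large enough that
\begin{equation}\label{eq:T}
2\Delta+n\le\gamma^2T,\qquad\text{where }\Delta=\lceil\ell\sqrt{nT}\rceil+\lambda+2n+1 .
\end{equation}
For tuples $\bar z=(z_1,\dots,z_T)$ and $\bar r=(r_1,\dots,r_T)$, write $\bar f(\bar r)=(f_{z_1}(r_1),\dots,f_{z_T}(r_T))$. Encode both $\bar r$ and $\bar f(\bar r)$ injectively as strings of a polynomial length $m\ge T\ell$.

The following two-round procedure \emph{locks} a string $u\in\Sigma^m$ \emph{at level $k$}, for $0<k\le m$. It is a shortened form of the hashing protocol of \cite{HRVW}, which builds on \cite{DHRS}.
\begin{enumerate}
\item The receiver sends a random $g:\Sigma^m\to\Sigma^k$ from an $(m+n)$-wise independent family. The sender answers $g(u)$.
\item The receiver sends a random $e:\Sigma^m\to\Sigma^\lambda$ from a family that is target collision resistant on $N$. The sender answers $e(u)$.
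\end{enumerate}
To \emph{mask} a bit $b$ with $u$, the sender sends a uniform $w\in\Sigma^m$ and the bit $\langle w,u\rangle\oplus b$.

If the locked string belongs to a small set fixed in advance, the sender cannot find a second string that fits the lock.

\begin{lemma}\label{lem:lock}
Consider a PPT experiment that draws $g$, then announces a value $v$, then draws $e$, and finally outputs $u,u'\in\Sigma^m$. Let $L$ be a set of at most $2^k$ strings that is determined, not necessarily efficiently, before $g$ is drawn. Then the event
\[
u\in L,\qquad g(u)=v,\qquad u'\ne u,\qquad e(u')=e(u)
\]
has probability negligible on $N$.
\end{lemma}

\begin{proof}
Let $\varepsilon$ be its probability, and let $J=m+n$. The probability that $g$ takes some value on $J$ elements of $L$ is at most $2^k\binom{|L|}{J}2^{-kJ}\le2^k/J!\le2^{-n}$.

An adversary runs the experiment until $v$ is announced. It finishes the run with a function $e$ that it draws itself, and announces the resulting $u$ as its target. On receiving the challenge function, it finishes the run a second time with that function, and outputs the resulting $u'$.

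Given the state when $v$ is announced, let $\pi_u$ be the probability that the event occurs with first output $u$. The adversary wins with probability at least $\sum_u\pi_u^2$. Outside an event of probability $2^{-n}$, fewer than $J$ of the $\pi_u$ are nonzero. By the Cauchy--Schwarz inequality, if $\varepsilon\ge2^{-n}$, the adversary wins with probability at least $(\varepsilon-2^{-n})^2/J$.
\end{proof}

\subsection{The commitment}

The $T\ell$ bits of entropy in $\bar r$ split into the entropy of $\bar x=\bar f(\bar r)$ and the entropy that remains once $\bar x$ is known. The receiver decides at random which part masks the bit. The parties cannot compute the split, so they try every value $k$ for it.

\begin{construction}\label{con}
In its first message the receiver includes $\bar z$, consisting of $T$ independent samples of $Z$. The sender splits $b$ into random shares with $b=b_0\oplus\dots\oplus b_{T\ell}$. For each $k\in\{0,\dots,T\ell\}$ put
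\[
k_1=k-\Delta,\qquad k_2=T\ell-k-\Delta .
\]
For each $k$ and each $j\in\{1,\dots,n\}$, the parties run the following \emph{copy} $(k,j)$. All copies run in parallel, with the same $\bar z$ and otherwise independent coins. In each copy the sender draws a uniform $\bar r$ and sets $\bar x=\bar f(\bar r)$.
\begin{description}
\item[Rounds 1 and 2.] The parties lock $\bar x$ at level $k_1$.
\item[Round 3.] The receiver sends a random bit $\chi$. If $\chi=0$, the sender masks $b_k$ with $\bar x$, and the copy ends. If $\chi=1$, the sender reveals $\bar x$.
\item[Rounds 4 and 5.] The parties lock $\bar r$ at level $k_2$. In its last message, the sender also masks $b_k$ with $\bar r$.
\end{description}
If $k_1\le0$, the lock and mask for $\bar x$ are omitted. If $k_2\le0$, the lock and mask for $\bar r$ are omitted. The sender replaces malformed messages by default ones.
\end{construction}

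\subsubsection{Hiding}

\begin{lemma}\label{lem:hiding}
Construction~\ref{con} is statistically hiding.
\end{lemma}

\begin{proof}
We may assume that the receiver is deterministic. Then $\bar z$ is fixed, though arbitrary. Let $h$ be the entropy of $\bar f(\bar r)$, and let $k=\lfloor h\rfloor$. The variable $-\log\Pr[\bar x]$ is a sum of $T$ independent terms in $[0,\ell]$, with mean $h$. By Hoeffding's inequality, it is within $\ell\sqrt{nT}$ of $h$ except with probability $2\exp(-2n)$. Since $\Pr[\bar x]\Pr[\bar r\mid\bar x]=2^{-T\ell}$, in that case
\begin{equation}\label{eq:flat}
\Pr[\bar x]\le2^{-(k_1+\lambda+2n)},\qquad\Pr[\bar r\mid\bar x]\le2^{-(k_2+\lambda+2n)} .
\end{equation}

Fix all shares other than $b_k$. Changing $b$ flips $b_k$, and we flip it in one copy $(k,j)$ at a time. Fix the coins and bits of all other copies. The receiver's view is then a function of the sender's messages in this copy.

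Suppose that $k_1>0$. The answers $V$ in the lock of $\bar x$ have $k_1+\lambda$ bits. So $\Pr[V]\ge2^{-(k_1+\lambda+n)}$ except with probability $2^{-n}$. With \eqref{eq:flat}, this gives $\Pr[\bar x\mid V]\le2^{-n}$ except with probability $O(2^{-n})$. By the leftover hash lemma, the views with $\chi=0$ contribute $O(2^{-n/2})$ to the distance.

Suppose that $k_2>0$. When $\chi=1$, the view before the mask is determined by $\bar x$ and $k_2+\lambda$ further bits. The same argument, conditioned on $\bar x$, bounds the contribution of these views by $O(2^{-n/2})$. An omitted mask contributes nothing. Summing over $j$, the distance is $O(n2^{-n/2})$.
\end{proof}

\subsubsection{Binding}

\begin{lemma}\label{lem:binding}
Construction~\ref{con} is binding on $N$.
\end{lemma}

\begin{proof}
Suppose that a PPT sender $S^*$ opens to both bits with probability $1/\poly(n)$ at infinitely many $n\in N$. We consider only large $n$ of this kind, and build a sampler at each of them. Openings to different bits differ in some share. So for some $k$, the event $W$ that $S^*$ outputs two openings with different $b_k$ has probability $\varepsilon\ge1/\poly(n)$. From now on, copy $j$ means copy $(k,j)$.

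Let $\bar\zeta=(\zeta_1,\dots,\zeta_T)$ be the coins that produce $\bar z$. Let $\alpha$ consist of all coins of $S^*$ and the receiver's other coins for rounds 1 to 3. Let $\beta$ be the receiver's coins for rounds 4 and 5. Let $\bar A_j(\bar z,\alpha)$ be the string revealed in copy $j$, which is undefined if $\chi=0$ there. Let $\bar B_j(\bar z,\alpha,\beta)$ be the seed of copy $j$ in the first opening. Define
\begin{align*}
L_1(\bar z)&=\{\bar x:\Pr_\alpha[\bar A_j(\bar z,\alpha)=\bar x]>2^{-k_1}\},\\
L_2(\bar z,\alpha)&=\{\bar r:\Pr_\beta[\bar B_j(\bar z,\alpha,\beta)=\bar r]>2^{-k_2}\}.
\end{align*}
The set $L_i$ has at most $2^{k_i}$ elements, and is empty if $k_i\le0$.

\begin{claim}\label{claim}
For some $j$, the event $E$ that $\bar f(\bar B_j)=\bar A_j$, $\bar A_j\notin L_1$ and $\bar B_j\notin L_2$ has probability at least $\varepsilon^2/(4n)$.
\end{claim}

\begin{proof}
Run the first two rounds once. Complete the protocol twice, with independent coins for the receiver. By convexity, $W$ occurs in both runs with probability at least $\varepsilon^2$. Except with probability $(3/4)^n$, some copy has $\chi=1$ in the first run and $\chi=0$ in the second. So there is a $j$ such that, with probability at least $\varepsilon^2/(2n)$, both runs are in $W$ and copy $j$ has these two challenges. In that case $\bar f(\bar B_j)=\bar A_j$ in the first run, since the first opening is valid.

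Suppose in addition that $\bar A_j\in L_1$ in the first run. Then $k_1>0$, and $u=\bar A_j$ fits the lock of rounds 1 and 2. In the second run, the two openings explain one mask by different bits. So they give two different strings that fit the same lock, and one of them is a string $u'\ne u$. By Lemma~\ref{lem:lock}, this has negligible probability.

Suppose instead that $\bar B_j\in L_2$ in the first run. Then $k_2>0$, and the two openings of that run give different seeds that fit the lock of rounds 4 and 5. The set $L_2$ is determined before round 4, so this too has negligible probability. In both uses of Lemma~\ref{lem:lock}, the experiment guesses $k$ and $j$, at a polynomial loss.
\end{proof}

\textbf{Entropy of the cheating sender.} Let $D$ be a polynomial with $\Pr[E]\ge1/D$. Let $P$ be the distribution of $(\bar\zeta,\alpha,\beta)$ conditioned on $E$. It is at most $D$ times the unconditioned distribution, so its relative entropy from that distribution is at most $\log D$. Write $\bar x=\bar A_j$ and $\bar r=\bar B_j$, and take all entropies under $P$. Then
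\begin{equation}\label{eq:entropy}
\KL(P_{\bar z}\,\|\,Z^T)\le\log D,\qquad H(\bar x\mid\bar z)\ge k_1-\log D,\qquad H(\bar r\mid\bar\zeta,\alpha)\ge k_2-\log D .
\end{equation}
For the second inequality, let $\Pr$ denote unconditioned probabilities, and write
\[
H(\bar x\mid\bar z)=\mathbb{E}_P\log\frac1{\Pr[\bar x\mid\bar z]}-\mathbb{E}_P\log\frac{P(\bar x\mid\bar z)}{\Pr[\bar x\mid\bar z]} .
\]
The first expectation is at least $k_1$ because $\bar x\notin L_1$. The second is at most $\log D$ by the chain rule. The third inequality follows in the same way from $\bar r\notin L_2$.

\textbf{A single coordinate.} For $i\le T$, let $x_i$ and $r_i$ be the $i$th coordinates of $\bar x$ and $\bar r$. Let $\sigma_i$ consist of $k$, $j$, $i$, $\alpha$ and all $\zeta_{i'}$ with $i'\ne i$. Let $P_i$ be the distribution of $(z_i,\sigma_i,r_i)$ under $P$. Let $I_i$ be the ideal distribution in which $\kappa$ is the conditional distribution of $\sigma_i$ given $(z_i,x_i)$ under $P$, extended arbitrarily. On the support of $P$, the string $x_i$ is a function of $(z_i,\sigma_i)$ and equals $f_{z_i}(r_i)$. Therefore
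\[
\frac{P_i(z_i,\sigma_i,r_i)}{I_i(z_i,\sigma_i,r_i)}=\frac{P(z_i)\,P(x_i\mid z_i)\,P(r_i\mid z_i,\sigma_i)}{Z(z_i)\,2^{-\ell}},
\]
and so
\[
\KL(P_i\,\|\,I_i)=\KL(P_{z_i}\,\|\,Z)+\ell-H(x_i\mid z_i)-H(r_i\mid z_i,\sigma_i).
\]
We sum over $i$. Relative entropy from a product distribution is superadditive, entropy is subadditive, and conditioning does not increase entropy. With \eqref{eq:entropy} and \eqref{eq:T}, this gives
\[
\sum_{i=1}^T\KL(P_i\,\|\,I_i)\le T\ell-k_1-k_2+3\log D=2\Delta+3\log D\le\gamma^2T .
\]
By Pinsker's inequality, some $P_i$ is within $\gamma$ of $I_i$.

\textbf{The sampler.} Given $z$ and $\sigma$, the function $A$ reads $k,j,i,\alpha$ and the coins $\zeta_{i'}$ from $\sigma$. It forms $\bar z$ with $z$ in position $i$, and outputs the $i$th coordinate of $\bar A_j(\bar z,\alpha)$. Likewise, $B$ outputs the $i$th coordinate of $\bar B_j(\bar z,\alpha,\beta)$. Both output a default value when these are undefined. The indices $k,j,i$ occupy $O(\log n)$ bits of $\sigma$, so $P_i\le\poly(n)\cdot Q$. Hence, for a fixed polynomial $D'$, this one pair is a $D'$-sampler at infinitely many $n\in N$. This contradicts Lemma~\ref{lem:N}.
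\end{proof}

Lemmas~\ref{lem:hiding} and~\ref{lem:binding} prove $2\Rightarrow5$, and complete the proof of Theorem~\ref{thm:main}.

\section{Oracle use at every prefix}

A one-way permutation did not obstruct nesting in the introduction, because its value was revealed as a single block. It does so when the value is revealed in small pieces, as in the inaccessible entropy generator of \cite{HRVW}. We can then search for the oracle piece by piece.

\begin{lemma}\label{lem:invert}
Let $F_n:\Sigma^\ell\to\Sigma^m$ be computable in polynomial time. Consider the source with empty parameter that cuts $F_n(r)$ into $d$ blocks of fixed lengths at most $b$, and outputs $r$ as block $d+1$. If this source has optimal oracle use, then a probabilistic algorithm inverts $F_n$ in time $2^b\poly(n)$ with probability $1/\poly(n)$, for all large $n$.
\end{lemma}

\begin{proof}
Take a decoder $M$ with failure probability $1/8$, running time $t$, and uses $u_i\le\iota_i+\log D$, where $D$ is a polynomial. Put $\iota_0=0$, $D'=8dD2^b$ and $J=8d(t+1)D'$. Given $\omega$, a \emph{node} is a string that $M$ reads in full as an initial part of its oracle. Its \emph{label} is the sequence of blocks printed before $M$ halts or asks for another bit.

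On input $x_{\le d}$, the algorithm draws $\omega$ and searches the tree of nodes in order of length. It expands a node with label $x_{\le i}$, where $i<d$, unless it has already expanded $J$ nodes with that label. At a node whose label begins with $x_{\le d}$, it completes the run of $M$ with fresh random bits and tests whether the last block is a preimage. It discards all other nodes. It visits at most $2dJ+1$ nodes.

Call $(r,\omega)$ \emph{good} if the following hold.
\begin{enumerate}
\item There is an oracle $Y$ with the stated uses. We fix one.
\item $\iota_{i+1}-\iota_i\le b+\log(8d)$ for all $i<d$.
\item For all $i<d$, at most $J$ nodes have label $x_{\le i}$ and length at most $\iota_i+\log D'$.
\item Every node whose label begins with $x_{\le d}$ has length at least $\iota_d-3$.
\end{enumerate}
Each condition fails with probability at most $1/8$. For the second, this is because a block takes at most $2^b$ values. For the third, a node $v$ is counted with probability at most $D'2^{-|v|}$, so the expected count for each $i$ is at most $(t+1)D'$. For the fourth, use \eqref{eq:compare} and the fact that the nodes at which $M$ prints its $d$th block form a prefix-free set. So at least half of the pairs are good.

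Let $(r,\omega)$ be good. A proper prefix of $Y\restr u_d$ has label $x_{\le i}$ for some $i<d$, and length less than $u_{i+1}\le\iota_i+\log D'$. By the third condition it is expanded. So the search reaches $Y\restr u_d$. Since $\iota_{d+1}=\ell$, the completion from this node prints $r$ with probability at least $2^{\iota_d-\ell}/(8D)=1/(8D\,|F_n^{-1}(x_{\le d})|)$.

For a given input and $\omega$, let $\theta$ be the fraction of preimages that are good. The completions are independent, and their success probabilities sum to at least $\theta/(8D)$. So one of them succeeds with probability at least $\theta/(16D)$. On average this is at least $1/(32D)$.
\end{proof}

The other direction of the next theorem combines arithmetic coding with the extrapolation method of Impagliazzo and Levin \cite{ILevin}. It is close in spirit to the coding theorems of \cite{HILNO}.

\begin{theorem}\label{thm:all}
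Every source with polynomially many blocks has optimal oracle use if and only if no function is infinitely often one-way.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:invert} with $b=1$ gives the forward direction. Conversely, suppose that no function is infinitely often one-way. Then each polynomial-time family is inverted by a single PPT algorithm with probability $1/\poly(n)$ at all large $n$. Otherwise, by running the first $j$ algorithms together, we could find increasing lengths $n_j$ at which each of them succeeds with probability below $n_j^{-j}$. So Theorem~\ref{thm:IL} provides inverters that are accurate at all large $n$.

Fix a source and a polynomial $q$, and let $\gamma=1/(10q)$. By encoding the blocks in a prefix-free way and padding, we may assume that the source outputs a string $x\in\Sigma^m$ with one bit per block, where $m\ge2$ is a power of two.

\textbf{Prediction.} Apply Theorem~\ref{thm:IL} to the map $(\zeta,r,i)\mapsto(z,i,x\restr i)$, where $0\le i<m$. Given a prefix, estimate the distribution of the next bit by running the inverter polynomially many times with coins from $\omega$. With a small enough error and enough runs, all $m$ estimates along $x$ are accurate to within $\gamma/m^2$, except with probability $\gamma$. Also except with probability $\gamma$, each bit of $x$ has conditional probability at least $\gamma/m$. For fixed $z$ and $\omega$, the estimates define a polynomial-time computable distribution $\tilde\mu$ on $\Sigma^m$. Outside the two exceptions,
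\begin{equation}\label{eq:predict}
\tilde\mu(x\restr i)\ge(1-1/m)^m\,2^{-\iota_i}\ge2^{-\iota_i}/4\qquad\text{for all } i\le m .
\end{equation}

\textbf{Coding.} Assign to each string $w$ with $|w|\le m$ an interval $I_w\subseteq[0,1)$ of length $\tilde\mu(w)$, so that $I_{w0}$ and $I_{w1}$ partition $I_w$. The decoder treats its oracle as a binary expansion. Having printed $w$, it reads until the dyadic interval seen so far lies inside $I_{w0}$ or $I_{w1}$, and prints the corresponding bit. It stops if it exceeds a suitable polynomial time bound.

Call a real \emph{bad} if, for some nonempty $w$, it lies in $I_w$ and within $(\gamma/m)|I_w|$ of an endpoint. The bad reals have measure at most $2\gamma$. So the strings $x$ that satisfy \eqref{eq:predict} and for which all of $I_x$ is bad have probability at most $8\gamma$. For any other $x$ that satisfies \eqref{eq:predict}, let $Y$ be the expansion of a real in $I_x$ that is not bad. Then $u_i\le\iota_i+\log(m/\gamma)+3$ for all $i$. The total probability of failure is at most $10\gamma=1/q$.
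\end{proof}

When the one-way function is exponentially hard, constantly many pieces are enough, and Theorem~\ref{thm:main} applies.

\begin{corollary}\label{cor:exp}
Let $F_n:\Sigma^n\to\Sigma^n$ be computable in polynomial time. Suppose that for some $\delta>0$, every probabilistic algorithm running in time $2^{\delta n}$ inverts $F$ with negligible probability. Then symmetry of information for programs fails, and some five-round commitment is statistically hiding and infinitely often binding.
\end{corollary}

\begin{proof}
Take $d=\lceil2/\delta\rceil$ and $b=\lceil\delta n/2\rceil$ in Lemma~\ref{lem:invert}. The resulting source has a constant number of blocks and cannot have optimal oracle use. This is statement 3 of Theorem~\ref{thm:main}.
\end{proof}

The number of rounds does not depend on $\delta$. For comparison, the lower bound of \cite{HHRS} for fully black-box constructions from permutations of hardness $s(n)$ is $\Omega(n/\log s(n))$ rounds, which grows with $1/\delta$. There is no conflict, since our commitment depends on the code of hypothetical decoders and is binding only infinitely often.

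\section{Open Problems}

\begin{itemize}
\item What is the least number of rounds that can replace five in Theorem~\ref{thm:main}? By \cite{BHKY}, one round would make distributional collision resistance equivalent to the statements of that theorem, in the infinitely-often sense.
\item Can the collapse preserve binding at all large lengths? Lemma~\ref{lem:iterate} needs several decoders to work at the same length, and this is where we lose it.
\item Is optimal oracle use for a slowly growing number $d(n)$ of blocks equivalent to the absence of statistically hiding commitments with $O(d(n))$ rounds?
\end{itemize}

\end{document}
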